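\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title[Gaussian matrices and continuous circular systems]
{Gaussian matrices, continuous circular systems\\ and one commutation relation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short self-contained proof of Lenczewski's theorem which realizes the limit joint *-distributions of complex Gaussian random matrices on a direct integral of Hilbert spaces. The entries are assumed to be independent, centered and circularly symmetric, with rescaled standard deviations that are uniformly bounded and converge almost everywhere. Integration by parts splits each matrix into a creation part and an annihilation part. By the Cauchy--Schwarz inequality, these parts satisfy the relations of the limit operators up to an error $O(1/n)$ on polynomials of fixed degree, and convergence follows without computing any moment. Strictly upper triangular matrices are a special case. For their limit $T$, we obtain the formula $n^n/(n+1)!$ for the moments of $T^*T$ by an induction whose step is the fundamental theorem of calculus.
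\end{abstract}

\maketitle

\section{Introduction}

By a theorem of Voiculescu \cite{V}, independent square matrices with normalized i.i.d.\ complex Gaussian entries converge in *-distribution to free circular operators. Shlyakhtenko \cite{Sh} allowed the variance of an entry to depend on its position and described the limit by freeness with amalgamation. Upper triangular matrices lead to the triangular operator $T$ of Dykema and Haagerup \cite{DH1}.

Lenczewski \cite{L} realized such limits by explicit operators
$$
\eta(g,u)=\wp(g,u')+\wp^*(g^t,u'')
$$
on a direct integral of Hilbert spaces with a state $\varphi$. These operators are integrals of his continuous circular systems against a bounded function $g$ on the unit square. His main theorem \cite[Theorem 5.1]{L} concerns independent complex Gaussian matrices $Y(u,n,r)$ of size $n$ whose variances are constant on each of $r^2$ equal blocks. If their profiles converge to $g$ in $L^\infty$, then
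$$
\lim_{r\to\infty}\lim_{n\to\infty}
\tau(n)\big(Y^{\epsilon_1}(u_1,n,r)\cdots Y^{\epsilon_m}(u_m,n,r)\big)
=\varphi\big(\eta^{\epsilon_1}(g,u_1)\cdots\eta^{\epsilon_m}(g,u_m)\big),
$$
where $\tau(n)$ is the expected normalized trace. He deduces a realization of $T$ \cite[Theorem 6.1]{L} and the formula of Dykema and Haagerup
$$
\varphi((T^*T)^n)=\frac{n^n}{(n+1)!}
$$
\cite[Corollary 6.2]{L}. Each of the three proofs imports a substantial result. These are, in order, the limit theorem for block matrices \cite{L0}, the existence of the triangular limit \cite{DH1}, and the enumeration of alternating trees \cite{CDR}. We prove all three statements from the definitions.

There are two standard ways to obtain limit theorems of this kind. One applies Wick's formula, shows by counting index loops that crossing pairings are negligible, and matches the remaining terms with an expansion of the moments of the limit operators (see \cite{MS}). The other derives Schwinger--Dyson equations, closes them by a variance estimate, and checks that the limit operators solve them (see \cite{G}). We compare the operators themselves. As a multiplication operator, a Gaussian matrix already has the form
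$$
Y(g,u)=L(g,u')+L^*(g^t,u'')
$$
for finite $n$. The moments of the operators $\wp$ are determined by a rule for cancelling a product $\wp^*\wp$. The operators $L$ obey the same rule, with an error of at most $m/n$ on polynomials of degree $m$ when the profiles are bounded by $1$. Making the same cancellations on both sides proves the theorem. No partitions or free probability are needed, and the block structure plays no role, so the triangular case requires no separate argument.

The ingredients have a history. The splitting of a Gaussian variable into creation and annihilation operators is classical. The idea that matrices of bosonic oscillators behave like free ones in large dimension comes from physics; see Thorn \cite{Th} and Halpern and Schwartz \cite{HS}. The closest work is that of Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{B}. They prove norm inequalities for Gaussian matrices by using this splitting and controlling the remainder in the commutation relation by the number operator. Our Lemma 3.1 is a bilinear estimate of their type. What we add is its use as a cancellation rule, which identifies all the limit *-moments.

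The moments of $T^*T$ have also been computed by nested evaluations \cite{S1}, by bijections \cite{S2} and by operator-valued transforms \cite{AH}; see \cite{BCHW} for tree enumerations related to matrices of other shapes. The role of Abel polynomials was found by \'Sniady \cite{S1}, who showed that they are the conditional expectations of $(T^*T)^n$. We also borrow from him the use of the reflection $x\mapsto 1-x$. Our observation is that every component of the vector obtained by applying $(T^*T)^n$ to the vacuum is given by an Abel polynomial of a single sum of coordinates. This stronger statement has an immediate inductive proof.

Section 2 defines the limit operators and Section 3 their matrix counterparts. The limit theorems are proved in Section 4. Section 5 treats the triangular operator.

Throughout, a complex Gaussian variable is centered and has independent real and imaginary parts of equal variance. It is standard if $\mathbb E|z|^2=1$. The functions $g,h,k,c$ are real valued.

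\section{Direct integrals}

Let $I=[0,1]$ and $\Gamma_d=I^{d+1}$, with Lebesgue measure. Let $\mathcal U$ be a countable set, and let $\mathcal U'=\{u':u\in\mathcal U\}$ and $\mathcal U''=\{u'':u\in\mathcal U\}$ be two disjoint copies of it. The letters $a,b$ denote elements of $\mathcal U'\cup\mathcal U''$, and $\mathcal G$ is a Hilbert space with orthonormal basis $(e(a))$. The following objects are those of \cite[Sections 3 and 5]{L}.

\begin{Definition}
{\rm Put
$$
\mathcal H=\bigoplus_{d=0}^\infty L^2(\Gamma_d,\mathcal G^{\otimes d}),
\qquad \varphi(X)=\langle X\Omega,\Omega\rangle,
$$
where $\Omega$ is the constant function $1$ in the summand $L^2(I)$. For $g\in L^\infty(\Gamma_1)$ and $k\in L^\infty(I)$, define operators on $\mathcal H$ by
\begin{align*}
(\wp(g,a)F)(x,y,\ldots)&=g(x,y)\,e(a)\otimes F(y,\ldots),\\
(M(k)F)(y,\ldots)&=k(y)F(y,\ldots).
\end{align*}
The first raises $d$ by one and the second preserves $d$. Finally, let
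$$
\eta(g,u)=\wp(g,u')+\wp^*(g^t,u''),\qquad g^t(x,y)=g(y,x).
$$}
\end{Definition}

\begin{Remark}
{\rm We record what follows directly from the definition.
\begin{enumerate}
\item We have $\|\wp(g,a)\|\le\|g\|_\infty$. The adjoint vanishes on $L^2(I)$. On the other summands it is given by
$$
(\wp^*(g,a)F)(y,\ldots)=\int_I g(x,y)F_a(x,y,\ldots)\,dx,
$$
where $F=\sum_b e(b)\otimes F_b$.
\item Write $(kh)(x,y)=k(x)h(x,y)$ and $(g|h)(y)=\int_I g(x,y)h(x,y)\,dx$. Then, for $c\in L^2(I)$,
\begin{gather}
M(k)\wp(h,b)=\wp(kh,b),\qquad M(k)c=kc,\qquad \wp^*(g,a)c=0,\label{easy}\\
\wp^*(g,a)\wp(h,b)=\delta_{a,b}M((g|h)).\label{cancel}
\end{gather}
\item In \cite{L}, the map $F(y,\ldots)\mapsto e(a)\otimes F(y,\ldots)$ from the fiber over $y$ to the fiber over $(x,y)$ is denoted $\wp(x,y;a)$. The family $\wp(x,y;u')+\wp^*(y,x;u'')$ is the continuous circular system, and $\eta(g,u)$ is its integral against $g$. We will not need this notation.
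\end{enumerate}}
\end{Remark}

We say that $g_n\to g$ {\it boundedly} if $\sup_n\|g_n\|_\infty<\infty$ and $g_n\to g$ almost everywhere. Convergence in $L^\infty$ implies bounded convergence.

\begin{Lemma}\label{cont}
If $g_{u,n}\to g_u$ boundedly for each $u$, then the mixed *-moments of the operators $\eta(g_{u,n},u)$ under $\varphi$ converge to those of the operators $\eta(g_u,u)$.
\end{Lemma}
\noindent{\it Proof.}
Let $h_n\to0$ boundedly and let $F\in L^2(\Gamma_d,\mathcal G^{\otimes d})$. Then
\begin{align*}
\|\wp(h_n,a)F\|^2&=\int_{\Gamma_{d+1}}h_n(x,y)^2\|F(y,\ldots)\|^2,\\
\|\wp^*(h_n,a)F\|^2&\le\int_{\Gamma_d}h_n(x,y)^2\|F(x,y,\ldots)\|^2\qquad(d\ge1),
\end{align*}
and both integrals tend to zero by dominated convergence. Since $\wp(g,a)$ is linear in $g$, the uniformly bounded operators $\eta(g_{u,n},u)$ and $\eta^*(g_{u,n},u)$ converge strongly to $\eta(g_u,u)$ and $\eta^*(g_u,u)$. Hence their products converge strongly as well.
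\hfill$\blacksquare$

\section{Matrices of creation operators}

Fix $n$ and let $J_i=(\frac{i-1}{n},\frac in]$ for $1\le i\le n$. A {\it step function of order $n$} is a function $k$ on $I$ with a constant value $k_i$ on each $J_i$, or a function $g$ on $\Gamma_1$ with a constant value $g_{ij}$ on each $J_i\times J_j$. A moment involves only finitely many labels, so we may take $\mathcal U$ to be finite.

Let $z_{ij}(u)$, for $1\le i,j\le n$ and $u\in\mathcal U$, be independent standard complex Gaussian variables. For a step function $g$ of order $n$, the {\it Gaussian matrix with profile $g$} is
$$
Y(g,u)=\frac1{\sqrt n}\big(g_{ij}z_{ij}(u)\big)_{i,j}.
$$
Let $\mathcal P$ be the space of polynomials in the $z_{ij}(u)$ and their conjugates, with the inner product $\langle f_1,f_2\rangle=\mathbb E(f_1\overline{f_2})$. Put
$$
\partial_{ij}(u')=\frac{\partial}{\partial z_{ij}(u)},\qquad
\partial_{ij}(u'')=\frac{\partial}{\partial\overline{z}_{ji}(u)}.
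$$
Integration by parts against the density $\pi^{-1}e^{-|z|^2}$ gives the adjoints on $\mathcal P$:
\begin{equation}\label{ibp}
\partial^*_{ij}(u')=z_{ij}(u)-\partial_{ji}(u''),\qquad
\partial^*_{ij}(u'')=\overline z_{ji}(u)-\partial_{ji}(u').
\end{equation}
By the product rule,
\begin{equation}\label{ccr}
\partial_{pi}(a)\partial^*_{pj}(b)=\delta_{a,b}\delta_{i,j}+\partial^*_{pj}(b)\partial_{pi}(a).
\end{equation}
Moreover, every $f\in\mathcal P$ of degree at most $m$ satisfies
\begin{equation}\label{number}
\sum_{i,j,a}\|\partial_{ij}(a)f\|^2\le m\|f\|^2.
\end{equation}
Indeed, the left side is $\langle Nf,f\rangle$ for the number operator $N=\sum\partial^*_{ij}(a)\partial_{ij}(a)$. By \eqref{ibp}, $N$ multiplies each monomial by its degree, up to terms of lower degree. On the finite-dimensional space of polynomials of degree at most $m$ it is therefore self-adjoint, with eigenvalues $0,\ldots,m$.

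\begin{Definition}
{\rm Equip the space $\mathcal K$ of $n\times n$ matrices over $\mathcal P$ with the inner product
$$
\langle F,G\rangle=\tau(n)(G^*F)=\frac1n\sum_{i,l}\langle F_{il},G_{il}\rangle .
$$
Let $\mathbf 1$ be the identity matrix, and let $\mathcal K_m$ consist of the matrices whose entries have degree at most $m$. For step functions $g,k$ of order $n$, put
$$
L(g,a)=\frac1{\sqrt n}\big(g_{ij}\partial^*_{ij}(a)\big)_{i,j},\qquad
D(k)={\rm diag}(k_1,\ldots,k_n).
$$
These matrices, and also $Y(g,u)$, act on $\mathcal K$ by matrix multiplication from the left.}
\end{Definition}

The adjoint $L^*(g,a)$ has $(i,j)$ entry $n^{-1/2}g_{ji}\partial_{ji}(a)$. Thus \eqref{ibp} gives
\begin{equation}\label{split}
Y(g,u)=L(g,u')+L^*(g^t,u'').
\end{equation}
The relations \eqref{easy} have exact counterparts:
\begin{equation}\label{easyL}
D(k)L(h,b)=L(kh,b),\quad D(k)D(c)=D(kc),\quad L^*(g,a)D(c)=0.
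\end{equation}
Here $D(c)$ is viewed as a vector in $\mathcal K_0$, and the last relation says that derivatives of constants vanish. The relation \eqref{cancel} holds approximately.

\begin{Lemma}\label{key}
Let $g,h$ be step functions of order $n$ with $|g|,|h|\le1$, and put
$$
R=L^*(g,a)L(h,b)-\delta_{a,b}D((g|h)).
$$
Then, for all $F,G\in\mathcal K_m$,
$$
|\langle RF,G\rangle|\le\frac mn\|F\|\|G\|.
$$
In particular, the restrictions of $L(g,a)$ and $L^*(g,a)$ to $\mathcal K_m$ have norm at most $(1+m/n)^{1/2}$.
\end{Lemma}
\noindent{\it Proof.}
The $(i,j)$ entry of $L^*(g,a)L(h,b)$ is $\frac1n\sum_p g_{pi}h_{pj}\partial_{pi}(a)\partial^*_{pj}(b)$. Insert \eqref{ccr}. Its first term produces $\delta_{a,b}D((g|h))$, and so
$$
\langle RF,G\rangle=\frac1{n^2}\sum_{i,j,p,l}g_{pi}h_{pj}
\big\langle\partial_{pi}(a)F_{jl},\,\partial_{pj}(b)G_{il}\big\rangle .
$$
By the Cauchy--Schwarz inequality, the modulus of this number is at most
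$$
\frac1{n^2}\Big(\sum_{j,l}\sum_{p,i}\|\partial_{pi}(a)F_{jl}\|^2\Big)^{1/2}
\Big(\sum_{i,l}\sum_{p,j}\|\partial_{pj}(b)G_{il}\|^2\Big)^{1/2}.
$$
By \eqref{number}, the two sums in parentheses are at most $mn\|F\|^2$ and $mn\|G\|^2$. This proves the estimate.

Write $L=L(g,a)$. The case $h=g$, $b=a$, $G=F$ gives $\|LF\|^2\le(1+m/n)\|F\|^2$. Since $L^*F\in\mathcal K_m$, we also get
$$
\|L^*F\|^2=\langle F,LL^*F\rangle\le(1+m/n)^{1/2}\|F\|\|L^*F\|,
$$
which is the bound for $L^*$.
\hfill$\blacksquare$

\section{Mixed *-moments}

We now reduce a word in the operators $L$ and the same word in the operators $\wp$ side by side.

\begin{Proposition}\label{words}
Let $n\ge m^2$, and let $g_1,\ldots,g_m$ on $\Gamma_1$ and $c$ on $I$ be step functions of order $n$ with absolute values at most $1$. For any labels $a_j$, write $L_j=L(g_j,a_j)$ and $\wp_j=\wp(g_j,a_j)$. Then, for all $\epsilon_1,\ldots,\epsilon_m\in\{1,*\}$,
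$$
\big|\langle L_1^{\epsilon_1}\cdots L_m^{\epsilon_m}D(c),\mathbf 1\rangle
-\langle\wp_1^{\epsilon_1}\cdots\wp_m^{\epsilon_m}c,\Omega\rangle\big|\le\frac{m^2}{n}.
$$
\end{Proposition}
\noindent{\it Proof.}
We use induction on $m$. For $m=0$ both terms equal $\int_I c$. If $\epsilon_1=1$ or $\epsilon_m=*$, both terms vanish, because $L_j^*$ kills $\mathbf 1$ and $D(c)$, while $\wp_j^*$ kills $\Omega$ and $c$.

Otherwise $m\ge2$, and the last index $j$ with $\epsilon_j=*$ is smaller than $m$. Put $k=\delta_{a_j,a_{j+1}}(g_j|g_{j+1})$, a step function of order $n$ with $|k|\le1$. By \eqref{cancel}, replacing $\wp_j^*\wp_{j+1}$ by $M(k)$ leaves the second term unchanged. The first term equals $\langle L_j^*L_{j+1}F,G\rangle$, where
$$
F=L_{j+2}\cdots L_mD(c),\qquad G=(L_1^{\epsilon_1}\cdots L_{j-1}^{\epsilon_{j-1}})^*\mathbf 1 .
$$
Each factor raises the degree by at most one. Hence $F,G\in\mathcal K_m$, and Lemma \ref{key} gives
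$$
\|F\|\|G\|\le(1+m/n)^{m/2}\le\sqrt e<2.
$$
By the same lemma, replacing $L_j^*L_{j+1}$ by $D(k)$ changes the first term by at most $2m/n$.

Now use \eqref{easy} and \eqref{easyL} to absorb $k$ into $g_{j+2}$, or into $c$ if $j+1=m$. We are left with two terms of the original form and of length $m-2$. The total error is at most $(2m+(m-2)^2)/n\le m^2/n$.
\hfill$\blacksquare$

\begin{Theorem}\label{general}
For each $u\in\mathcal U$, let $g_{u,n}$ be step functions of order $n$ which converge boundedly to $g_u$, and let $Y(u,n)=Y(g_{u,n},u)$. Then
$$
\lim_{n\to\infty}\tau(n)\big(Y^{\epsilon_1}(u_1,n)\cdots Y^{\epsilon_m}(u_m,n)\big)
=\varphi\big(\eta^{\epsilon_1}(g_{u_1},u_1)\cdots\eta^{\epsilon_m}(g_{u_m},u_m)\big)
$$
for all $u_1,\ldots,u_m\in\mathcal U$ and $\epsilon_1,\ldots,\epsilon_m\in\{1,*\}$.
\end{Theorem}
\noindent{\it Proof.}
After rescaling, the profiles involved are bounded by $1$. For a product $W$ of the matrices and their adjoints, we have $\tau(n)(W)=\langle W\mathbf 1,\mathbf 1\rangle$. Expand $W$ into $2^m$ words by \eqref{split}, and expand the corresponding product of the operators $\eta(g_{u,n},u)$ in the same way. By Proposition \ref{words} with $c=1$, the two moments differ by at most $2^mm^2/n$ when $n\ge m^2$. It remains to apply Lemma \ref{cont}.
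\hfill$\blacksquare$
\medskip

The main theorem of \cite{L} follows.

\begin{Theorem}\label{main}
For each $r$, let $g_r\ge0$ be a step function of order $r$ on $\Gamma_1$. Let $Y(u,n,r)$, $u\in\mathcal U$, be independent $n\times n$ matrices with independent complex Gaussian entries. Suppose that
\begin{enumerate}
\item the indices $1,\ldots,n$ are divided into $r$ consecutive intervals, each of length $n/r+o(n)$ as $n\to\infty$, and the entries in block $(p,q)$ have variance $(g_r)_{pq}^2/n$,
\item $g_r\to g$ in $L^\infty(\Gamma_1)$, or merely boundedly.
\end{enumerate}
Then, for all $u_1,\ldots,u_m\in\mathcal U$ and $\epsilon_1,\ldots,\epsilon_m\in\{1,*\}$,
$$
\lim_{r\to\infty}\lim_{n\to\infty}
\tau(n)\big(Y^{\epsilon_1}(u_1,n,r)\cdots Y^{\epsilon_m}(u_m,n,r)\big)
=\varphi\big(\eta^{\epsilon_1}(g,u_1)\cdots\eta^{\epsilon_m}(g,u_m)\big).
$$
\end{Theorem}
\noindent{\it Proof.}
Fix $r$. The profiles of the matrices $Y(u,n,r)$ are bounded by $\|g_r\|_\infty$ and converge to $g_r$ off the lines $x=p/r$ and $y=q/r$. By Theorem \ref{general}, the inner limit is the corresponding moment of the operators $\eta(g_r,u)$. Lemma \ref{cont} gives the outer limit.
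\hfill$\blacksquare$

\begin{Remark}
{\rm In \cite[Theorem 5.1]{L} the values of the step functions are called covariances. The kernel of $\eta$ must be the rescaled standard deviation, as in \cite[Remark 4.1]{L}, since $\varphi(\eta^*(g,u)\eta(g,u))=\int g^2$. The hypothesis may equally well be placed on the rescaled variances $v_r=g_r^2$. If $v_r\to v$ in $L^\infty$, then $g_r\to\sqrt v$ in $L^\infty$, and Theorem \ref{main} applies with $g=\sqrt v$.}
\end{Remark}

\section{Triangular operator and Abel polynomials}

Let $\chi_\Delta$ be the indicator function of $\Delta=\{(x,y)\in\Gamma_1:x<y\}$, and put $T(u)=\eta(\chi_\Delta,u)$.

\begin{Theorem}\label{tri}
Let $Y(u,n)$, $u\in\mathcal U$, be independent strictly upper triangular $n\times n$ matrices whose entries above the diagonal are independent complex Gaussian variables of variance $1/n$. As $n\to\infty$, their mixed *-moments under $\tau(n)$ converge to those of the operators $T(u)$ under $\varphi$.
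\end{Theorem}
\noindent{\it Proof.}
The profile is the indicator function of $\bigcup_{i<j}J_i\times J_j$. It converges boundedly to $\chi_\Delta$, so Theorem \ref{general} applies.
\hfill$\blacksquare$
\medskip

Fix $u$. By Theorem \ref{tri}, $T=T(u)$ has the *-distribution of the triangular operator of \cite{DH1}. To find the moments of $T^*T$ we use the Abel polynomials
$$
A_0(s)=1,\qquad A_p(s)=\frac{s(s+p)^{p-1}}{p!}\quad(p\ge1).
$$
For $p\ge1$ they satisfy
\begin{equation}\label{abel}
A_p(0)=0,\qquad A_p'(s)=A_{p-1}(s+1).
\end{equation}

\begin{Definition}
{\rm Write the points of $\Gamma_d$ as $(x_d,\ldots,x_0)$. In this section, put
$$
\wp_j=\begin{cases}\wp(\chi_\Delta,u')&j\text{ odd},\\ \wp(\chi_\Delta^t,u'')&j\text{ even},\end{cases}
\qquad
t_j=\begin{cases}1-x_j&j\text{ odd},\\ x_j&j\text{ even},\end{cases}
$$
and
$$
T_j=\wp_j+\wp_{j+1}^*,\qquad \Omega_d=\wp_d\cdots\wp_1\Omega,\qquad s_d=t_0+\cdots+t_d,
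$$
with $\Omega_0=\Omega$ and $s_{-1}=0$. Thus $T_j=T$ for odd $j$ and $T_j=T^*$ for even $j$, while $\Omega_d$ and $s_d$ are functions on $\Gamma_d$.}
\end{Definition}

\begin{Proposition}\label{vector}
For every $m\ge0$,
$$
T_m\cdots T_1\Omega=\sum_{\substack{d,p\ge0\\ d+2p=m}}A_p(s_d)\,\Omega_d .
$$
\end{Proposition}
\noindent{\it Proof.}
The case $m=0$ is clear. Let $m\ge1$ and apply $T_m$ to the formula for $m-1$. The result has components only over those $\Gamma_d$ for which $d+2p=m$ with $p\ge0$. Fix such a $d$. Then $T_m=\wp_d+\wp_{d+1}^*$, since $d$ and $m$ have the same parity.

The creation part contributes
$$
\wp_d\big(A_p(s_{d-1})\Omega_{d-1}\big)=A_p(s_{d-1})\,\Omega_d .
$$
For $d=0$ this contribution is absent. The right side is then zero too, because $p\ge1$ and $A_p(0)=0$.

For either parity of $d$, the kernel of $\wp_{d+1}$ at $(x_{d+1},x_d)$ is the indicator of the inequality $t_{d+1}>1-t_d$. By \eqref{abel}, the annihilation part therefore contributes
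\begin{align*}
\wp_{d+1}^*\big(A_{p-1}(s_{d+1})\Omega_{d+1}\big)
&=\Big(\int_{1-t_d}^1A_{p-1}(s_d+t)\,dt\Big)\Omega_d\\
&=\big(A_p(s_d)-A_p(s_{d-1})\big)\,\Omega_d .
\end{align*}
For $p=0$ this contribution is absent, and the last expression is zero too. In all cases the two contributions add up to $A_p(s_d)\Omega_d$.
\hfill$\blacksquare$

\begin{Corollary}\label{moments}
For every $n\ge1$,
$$
\varphi((T^*T)^n)=\frac{n^n}{(n+1)!}.
$$
\end{Corollary}
\noindent{\it Proof.}
By Proposition \ref{vector} with $m=2n$, the component of $(T^*T)^n\Omega$ in $L^2(I)$ is $A_n$. Hence, by \eqref{abel},
$$
\varphi((T^*T)^n)=\int_0^1A_n(x)\,dx=A_{n+1}(0)-A_{n+1}(-1)=\frac{n^n}{(n+1)!},
$$
as claimed.
\hfill$\blacksquare$

\begin{Remark}
{\rm We close with two comments on earlier work.
\begin{enumerate}
\item The component $d=0$ of Proposition \ref{vector} and the last integral are known; see \cite{S1} and \cite[Section 3]{DH2}. \'Sniady remarks in \cite{S1} that his proof uses values of polynomials outside $[0,1]$, for which he has no interpretation. For $T^*T$, the values $A_p(s)$ with $s>1$ appear in Proposition \ref{vector} as the higher components of the vectors $T_m\cdots T_1\Omega$.
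\item The bijection of \cite[Section 6]{L} identifies $(n+1)!\,\varphi((T^*T)^n)$ with the number of alternating ordered rooted trees of one type on $n+1$ vertices. Together with Corollary \ref{moments}, it now yields the count $n^n$ of \cite{CDR} as a consequence.
\end{enumerate}}
\end{Remark}

\end{document}
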